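\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Large-Penalty Stability of Competitive Friedkin--Johnsen Control:
A Proof from One Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the large-penalty
stability theorem of Gentil and Bhaya for exact Nash-equilibrium feedback
in Friedkin--Johnsen networks. The theorem concerns control penalties
scaled by a common large factor. A Schur stable network remains stable. A
marginal network whose peripheral eigenvalues are simple is stabilized if
all its signed damping coefficients are positive, and is destabilized if
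one of them is negative. The original proof invokes first-order eigenvalue
perturbation theory. We instead evaluate the closed-loop characteristic
polynomial at one explicit point for each peripheral mode. This gives both
conclusions, with the original quadratic remainder, from continuity of
eigenvalues and the product rule for determinants.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the Friedkin--Johnsen (FJ) model \cite{FJ1990}, agents combine DeGroot
averaging \cite{DeGroot1974} with a persistent pull toward their own
starting opinions; see \cite{ProskurnikovTempo2017} for a survey. Gentil
and Bhaya \cite{GB2026} let several external players steer such a network,
each minimizing a one-step tracking cost plus a quadratic penalty. A
companion paper treats sparse interventions \cite{GBsparse2026}. The main
stability result of \cite{GB2026}, Theorem~2 there, is a sign test for the
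Nash closed loop at large penalties, valid when the unit-modulus
eigenvalues of the network are simple.

The proof in \cite{GB2026} expands the closed-loop matrix in a Neumann
series and then cites the first-order perturbation theorem for a simple
eigenvalue \cite[Thm.~2.3, p.~183]{StewartSun1990}. That theorem carries
the analytic work. Its standard proofs use Gershgorin disks
\cite{StewartSun1990}, algebraic functions
\cite{Wilkinson1965,Lidskii1966}, or the implicit function theorem or
contour integrals \cite{GLO2020}; the last reference also reviews the
history. The closest elementary treatment known to us is an exercise
accompanying the book of Schaeffer and Cain \cite{SchaefferCain}. It
block-diagonalizes the unperturbed matrix, observes that the coupling
contributes only at second order to the characteristic determinant, and
differentiates the implicitly defined eigenvalue.

How much of this does the sign test need? We show that there is no need to
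construct a differentiable eigenvalue, to perturb an eigenvector, or to
change basis. It is enough to write down where the eigenvalue should be
and check that the characteristic polynomial is small there. Two classical
ideas enter the check. Rescaling a determinant to expose its order of
vanishing is Lidskii's device \cite{Lidskii1966,MBO1997}. Reading a small
determinant as a small product of distances to eigenvalues is familiar
from spectral variation bounds such as Elsner's \cite{Elsner1985}.

\subsection{Contributions of the Present Work}
\label{subsec:contributions}

The stability theorem and its two corollaries belong to \cite{GB2026}, and
the underlying eigenvalue expansion is classical. This paper contributes
the following.
\begin{enumerate}
\item \textbf{A proof from one determinant.}
We prove \cite[Thm.~2]{GB2026} under its original hypotheses, including
the $O(t^{-2})$ remainder in the instability bound. An explicit test point
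and a rank-one scaling replace both the Neumann expansion and the
perturbation theorem. No result of \cite{GB2026} is assumed.

\item \textbf{Independent penalties from the same estimate.}
The argument needs only a bounded influence Gramian. It therefore also
covers independently growing penalties, provided the peripheral
eigenvalues are simple and each player with nonzero influence damps every
peripheral mode.

\item \textbf{The boundary of the sign test.}
A three-agent family shows that stability, marginality, and instability
all occur when the damping coefficient is zero.
\end{enumerate}

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation and Conventions}
\label{subsec:notation}

We write $X^\top$, $X^*$, and $\rho(X)$ for the transpose, conjugate
transpose, and spectral radius of $X$. The relation $X\succ0$ means
positive definite, and $X\geq0$ is meant entrywise. A matrix is \emph{Schur
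stable} if $\rho(X)<1$. An eigenvalue is \emph{peripheral} if its modulus
is one, and \emph{simple} if its algebraic multiplicity is one. All limits
and $O(\cdot)$ estimates refer to $t\to\infty$.

The only fact about perturbed spectra that we use is the following
standard one, which the proof in \cite{GB2026} uses as well.

\begin{lemma}[Continuity of eigenvalues]
\label{lem:continuity}
Let $X$ have eigenvalues $\mu_1,\ldots,\mu_n$, listed with multiplicity.
If $X(t)\to X$, then the eigenvalues of $X(t)$ can be numbered so that
$\lambda_j(t)\to\mu_j$ for every $j$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Controlled Friedkin--Johnsen Model}
\label{subsec:model}

Following \cite{GB2026}, consider $n$ agents and $p$ players, with
\[
 x(k+1)=Ax(k)+d+Bu(k).
\]
Here $A=(I-\Theta)W$ and $d=\Theta x(0)$, where $W$ is row-stochastic and
$\Theta$ is diagonal with entries in $[0,1]$. Thus $A$ is
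row-substochastic and $\rho(A)\leq1$. The columns $b_1,\ldots,b_p$ of
$B\in\mathbb R^{n\times p}$ may have entries of either sign.

\subsection{Exact Nash-Equilibrium Feedback}
\label{subsec:feedback}

Player $m$ chooses $u_m\in\mathbb R$ to minimize
\[
 \|Ax(k)+d+Bu-g_m\|_2^2+\gamma_mu_m^2,
 \qquad \gamma_m>0,
\]
for a given goal $g_m$. This cost is strictly convex in $u_m$. Hence the
Nash action is the unique solution of the first-order conditions
\[
 (B^\top B+\Gamma)u=v-B^\top(Ax(k)+d),
\]
where $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_p)$ and
$v_m=b_m^\top g_m$. Applying this action at every step gives an affine
closed loop with transition matrix
\begin{equation}
 F=(I-P)A,
 \qquad
 P=B(B^\top B+\Gamma)^{-1}B^\top.
 \label{eq:closed-loop}
\end{equation}

\section{Large-Penalty Closed-Loop Stability}
\label{sec:stability}

\subsection{Penalties with a Common Scale}
\label{subsec:common-scale}

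Fix a diagonal matrix
$\bar\Gamma=\operatorname{diag}(\bar\gamma_1,\ldots,\bar\gamma_p)\succ0$.
Let $F(t)$ be the matrix \eqref{eq:closed-loop} for $\Gamma=t\bar\Gamma$,
$t>0$, and define the influence Gramian
\[
 C:=B\bar\Gamma^{-1}B^\top.
\]

\begin{theorem}[Large-penalty stability {\cite[Thm.~2]{GB2026}}]
\label{thm:main}
Let $A$ be row-substochastic and $B\in\mathbb R^{n\times p}$.
\begin{enumerate}
\item If $\rho(A)<1$, then $\rho(F(t))<1$ for all sufficiently large $t$.

\item Let $\rho(A)=1$ and let all peripheral eigenvalues of $A$ be simple.
For each peripheral $\mu$, take $w_\mu,y_\mu\in\mathbb C^n$ with
\begin{equation}
 Aw_\mu=\mu w_\mu,\quad
 y_\mu^*A=\mu y_\mu^*,\quad
 y_\mu^*w_\mu=1,
 \label{eq:eigenvectors}
\end{equation}
and set $\alpha_\mu:=\operatorname{Re}(y_\mu^*Cw_\mu)$. The eigenvalue of
$F(t)$ that tends to $\mu$ has modulus
\begin{equation}
 1-\frac{\alpha_\mu}{t}+O(t^{-2}).
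 \label{eq:modulus}
\end{equation}
If every $\alpha_\mu$ is positive, then $\rho(F(t))<1$ for all
sufficiently large $t$. If some $\alpha_\mu$ is negative, then, for all
sufficiently large $t$,
\begin{equation}
 \rho(F(t))\geq1+\frac{|\alpha_\mu|}{t}+O(t^{-2})>1.
 \label{eq:instability}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Multiply $(tI+C)B=B\bar\Gamma^{-1}(B^\top B+t\bar\Gamma)$ on the right by
$(B^\top B+t\bar\Gamma)^{-1}B^\top$. This gives $(tI+C)P=C$, and therefore
\begin{equation}
 (I+C/t)F=A.
 \label{eq:pencil}
\end{equation}
Hence $F\to A$. Number the eigenvalues $\lambda_j$ of $F$ and $\mu_j$ of
$A$ so that $\lambda_j\to\mu_j$. If $|\mu_j|<1$, then $|\lambda_j|<1$ for
large $t$. This proves 1).

For 2), fix a peripheral $\mu=\mu_i$ with eigenvectors $w,y$ as in
\eqref{eq:eigenvectors}. Put $\kappa:=y^*Cw$ and, for $t>|\kappa|$, take
the test point
\[
 \zeta:=\frac{\mu}{1+\kappa/t}.
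\]
By \eqref{eq:pencil} and $\zeta=\mu-\zeta\kappa/t$,
\[
 M:=(I+C/t)(\zeta I-F)=\mu I-A+\frac{\zeta}{t}(C-\kappa I).
\]
Thus $Mw=O(t^{-1})$, $y^*M=O(t^{-1})$, and $y^*Mw=0$. Consequently, with
$T:=I+twy^*$, the matrix
\[
 TMT=M+t\,w(y^*M)+t\,(Mw)y^*
\]
is bounded, and so is its determinant. Since $\det T=1+ty^*w=1+t$, this
says that
\begin{equation}
 (1+t)^2\det(I+C/t)\prod_{j=1}^n(\zeta-\lambda_j)=O(1).
 \label{eq:determinant}
\end{equation}
Here $\det(I+C/t)\to1$. For $j\ne i$, the factor $\zeta-\lambda_j$ tends
to $\mu-\mu_j$, which is nonzero because $\mu$ is simple. Hence
$\lambda_i=\zeta+O(t^{-2})$, and
\[
 |\lambda_i|=|1+\kappa/t|^{-1}+O(t^{-2})
 =1-\frac{\operatorname{Re}\kappa}{t}+O(t^{-2}).
\]
This is \eqref{eq:modulus}. If all $\alpha_\mu>0$, each of the $n$
eigenvalues of $F$ lies in the open unit disk for large $t$. If
$\alpha_\mu<0$, then $\rho(F)\geq|\lambda_i|$ gives
\eqref{eq:instability}.
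\end{proof}

\begin{remark}[Role of the test point]
\label{rem:test-point}
Identity \eqref{eq:pencil} is the Woodbury form of the feedback, also
recorded in \cite[Lemma~3]{GB2026}. The point $\zeta$ is the solution of
the scalar equation $y^*[\zeta(I+C/t)-A]w=0$. This choice removes the term
$t^2w(y^*Mw)y^*$ from $TMT$, and that cancellation is the source of the
quadratic remainder.
\end{remark}

\begin{remark}[Zero damping]
\label{rem:zero-damping}
If $\alpha_\mu=0$, then \eqref{eq:modulus} reads $1+O(t^{-2})$, so the
fate of the mode rests on higher-order terms, as stated in \cite{GB2026}.
Section~\ref{subsec:zero-example} realizes all three possible outcomes.
\end{remark}

\begin{corollary}[Primitive marginal networks {\cite[Cor.~1]{GB2026}}]
\label{cor:primitive}
Let $A$ be primitive and row-substochastic with $\rho(A)=1$, and let
$B\geq0$, $B\ne0$. Then $\rho(F(t))<1$ for all sufficiently large $t$.
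\end{corollary}

\begin{proof}
By the Perron--Frobenius theorem \cite[Ch.~8]{HornJohnson2012}, the only
peripheral eigenvalue is $1$, it is simple, and its eigenvectors $w,y$ can
be taken entrywise positive. Thus
$\alpha_1=\sum_m(y^\top b_m)(b_m^\top w)/\bar\gamma_m>0$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Independently Varying Penalties}
\label{subsec:independent}

The derivation of \eqref{eq:modulus} used only that $C$ is bounded, not
that it is constant. It remains valid along any sequence $t\to\infty$ on
which $\bar\Gamma$ varies and $C$ stays bounded, with $\alpha_\mu$ computed
from the current $C$.

\begin{corollary}[Independent penalties {\cite[Cor.~2]{GB2026}}]
\label{cor:independent}
Let $A$ satisfy the hypotheses of part 2) of Theorem~\ref{thm:main}, and
let $\mathcal I:=\{m:b_m\ne0\}$ be nonempty. Suppose that
\[
 \alpha_{\mu m}:=
 \operatorname{Re}\bigl[(y_\mu^*b_m)(b_m^\top w_\mu)\bigr]>0
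\]
for all peripheral $\mu$ and all $m\in\mathcal I$. Then the matrix $F$ in
\eqref{eq:closed-loop} is Schur stable whenever
$\min_{m\in\mathcal I}\gamma_m$ is sufficiently large.
\end{corollary}

\begin{proof}
Otherwise there is a sequence of penalties with
$t:=\min_{m\in\mathcal I}\gamma_m\to\infty$ and $\rho(F)\geq1$. Put
$\bar\Gamma:=\Gamma/t$. The weights $t/\gamma_m$, $m\in\mathcal I$, lie in
$(0,1]$, and one of them equals $1$. Hence
$C=\sum_{m\in\mathcal I}(t/\gamma_m)b_mb_m^\top$ is bounded and
$\alpha_\mu\geq\min_{m\in\mathcal I}\alpha_{\mu m}>0$. By
\eqref{eq:modulus} and Lemma~\ref{lem:continuity}, $\rho(F)<1$ eventually,
a contradiction.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

Both examples can be checked by hand. Neither is used in the proofs above.

\subsection{The Determinant in a Period-Two Network}
\label{subsec:periodic-example}

Take the one-player example of \cite[Sec.~VII-B]{GB2026},
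\[
 A=\begin{bmatrix}0&0&1\\0&0&1\\0.9&0.1&0\end{bmatrix},
 \qquad
 B=\begin{bmatrix}0\\10\\5\end{bmatrix},
 \qquad
 \bar\Gamma=1.
\]
The mode $\mu=-1$ has $w=(1,1,-1)^\top$ and $y=(0.45,0.05,-0.5)^\top$.
Thus $\kappa=-10$ and $\zeta=-t/(t-10)$. Direct calculation gives
\begin{align*}
 \det M
 &=\frac{\zeta}{t}\bigl[(t+125)\zeta^2+55\zeta-(t+90)\bigr]\\
 &=-\frac{2250\,(t-4)}{(t-10)^3}.
\end{align*}
This is $O(t^{-2})$, as \eqref{eq:determinant} requires. The eigenvalue
near $-1$ has modulus $1+10/t+O(t^{-2})$.

\subsection{Three Outcomes at Zero Damping}
\label{subsec:zero-example}

For $s\in[0,1]$, let
\[
 A=\begin{bmatrix}1&0&0\\1&0&0\\1&0&0\end{bmatrix},
 \qquad
 B=\begin{bmatrix}1&0\\1&s\\-2&1-s\end{bmatrix},
 \qquad
 \bar\Gamma=I.
\]
The only peripheral eigenvalue is $1$. It is simple, with
$w=(1,1,1)^\top$ and $y=(1,0,0)^\top$. Since $y^\top B=(1,0)$ and
$B^\top w=(0,1)^\top$, we have $\alpha_1=0$ for every $s$. The matrix
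$F=(I-P)wy^\top$ has rank one, so its eigenvalues are $0$, $0$, and
\[
 1-y^\top Pw=1+\frac{3s-2}{\det(B^\top B+tI)}.
\]
For large $t$, therefore, $\rho(F(t))$ is less than, equal to, or greater
than one according as $s$ is less than, equal to, or greater than $2/3$.

\section{Conclusion}
\label{sec:conclusion}

For networks with simple peripheral eigenvalues, the signed damping test
of Gentil and Bhaya follows from the boundedness of one scaled matrix. Its
determinant places a closed-loop eigenvalue within $O(t^{-2})$ of an
explicit point, and both the stability and the instability conclusion are
read from the modulus of that point. Repeated peripheral eigenvalues and
explicit penalty thresholds are outside the scope of the original theorem
and are not treated here.

\appendix[Continuity of Eigenvalues]

\begin{proof}[Proof of Lemma~\ref{lem:continuity}]
For each $t$, choose the numbering that minimizes
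$\delta(t):=\max_j|\lambda_j(t)-\mu_j|$. Suppose that $\delta(t)\geq c>0$
along a sequence $t\to\infty$. The eigenvalues are bounded, so on a
subsequence $\lambda_j(t)\to\nu_j$ for every $j$. Then, for all
$s\in\mathbb C$,
\[
 \prod_j(s-\nu_j)=\lim\det(sI-X(t))=\prod_j(s-\mu_j).
\]
Thus the $\nu_j$ are a rearrangement of the $\mu_j$. Renumbering
accordingly makes the maximum tend to zero on the subsequence, which
contradicts minimality.
\end{proof}

\end{document}
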